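\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{leftmargin=2em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof for an Expectation Scheme for
Hamilton--Jacobi--Bellman Equations with Oblique Robin Boundary Conditions}
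\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Yue introduced a positivity-preserving scheme for possibly degenerate
Hamilton--Jacobi--Bellman equations with controlled oblique Robin conditions.
They proved that it converges uniformly to the viscosity solution when $\dt$,
$h$ and $h^2/\dt$ tend to zero. We give a shorter proof under the same
assumptions: a bounded $C^3$ domain, continuous data, Lipschitz drift and
diffusion, $C^1$ oblique directions, and nonnegative zero-order coefficients.
The effect of mirroring a branch is exactly a central difference quotient for
the Robin operator. Hence, wherever a smooth function touches the numerical
solution, either the equation or the boundary condition holds as an
inequality, up to a small error. This one lemma gives stability, the terminal
condition and the viscosity inequalities. As in the original proof, Barles's
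comparison theorem identifies the limit.

For small $\dt$ and $h$, the lemma also gives the error bound
$O(\dt^{1/2}+h^2/\dt)$ of Xu and Yue for $C^3$ solutions, with boundary
residuals that are uniformly Lipschitz instead of uniformly $C^{1,1}$. For
$C^4$ solutions with uniformly $C^{1,1}$ residuals it gives $O(\dt+h^2/\dt)$.
\end{abstract}

\noindent\textbf{Keywords.} Hamilton--Jacobi--Bellman equation; Robin boundary
condition; mirror reflection; discrete maximum principle; viscosity solution;
error estimate.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 65M12, 65M15, 49L25.

\section{Introduction}

A fixed compact stencil cannot approximate every anisotropic diffusion with
nonnegative weights~\cite{MW}. Semi-Lagrangian schemes avoid this obstruction
by averaging interpolated values over the endpoints of a short random
step~\cite{CF,DJ}. They are monotone, so their convergence can be studied by
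the method of Barles and Souganidis~\cite{BS}. In a bounded domain, the main
work concerns the nodes from which a step can cross the boundary. The update at
such a node mixes the equation with the boundary condition, in proportions that
depend on the node and on the control.

For linear problems, mirror reflection of an exiting step was analysed by
Bossy, Gobet and Talay~\cite{BGT}. Leimkuhler, Sharma and Tretyakov~\cite{LST}
combined it with Rademacher increments and Robin weights, and proved first-order
weak convergence for smooth solutions. For Hamilton--Jacobi--Bellman (HJB)
equations with oblique derivative conditions, Calzola, Carlini, Dupuis and
Silva~\cite{CCDS} proved convergence of a fully discrete scheme; their
stability proof estimates how often a controlled Markov chain is reflected.
Xu and Yue~\cite{XY} treated controlled Robin conditions by mirror reflection
and a separate implicit equation at boundary nodes. Their main result is
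uniform convergence to the viscosity solution~\cite[Theorem~5.1]{XY}, and they
also bound the error for classical solutions~\cite[Theorem~5.2]{XY}. We know of
no other proof of these theorems.

This paper derives both from one statement, Lemma~\ref{lem:contact}, about a
node at which a smooth function touches the numerical solution. The truncation
error is a combination, with positive coefficients, of slightly perturbed
residuals of the equation and of the boundary condition. At a contact node the
combination has a sign, so one of its terms has that sign. The sizes of the
coefficients never matter.

The contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Consistency from an exact identity.}
Identity~\eqref{eq:central} writes the effect of a reflection as a central
difference in one variable. It replaces the second-order expansions about two
base points, and the cancellations between them,
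in~\cite[Proposition~4.2]{XY}.

\item \textbf{One pair of barriers for stability and terminal data.}
Proposition~\ref{prop:stability} bounds the distance from the numerical
solution to the terminal datum. It uses no induction over time levels and no
monotone iteration at the boundary. A mesh-independent contraction constant for
the boundary equations is not needed. Neither is the result of Bourgoing on
relaxed terminal conditions quoted in~\cite[Remark~2.2]{XY}.

\item \textbf{One passage to the limit.}
The proof of Theorem~\ref{thm:convergence} treats interior, near-boundary and
boundary nodes together. The normalization by the discrete local time, the
limiting convex weights and the shift-defect estimates of~\cite{XY} all drop
out.

\item \textbf{Error bounds from the same lemma.}
Theorem~\ref{thm:rate} gives $O(\dt^{1/2}+h^2/\dt)$ for $C^3$ solutions with
uniformly Lipschitz boundary residuals. For $C^4$ solutions with uniformly
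$C^{1,1}$ residuals it gives $O(\dt+h^2/\dt)$, which is $O(h)$ when
$\dt\asymp h$.
\end{enumerate}

We quote three results, each of which is also quoted in~\cite{XY}: Barles's
comparison theorem for the continuous problem~\cite{Barles}, and the oblique
projection and interpolation estimate of~\cite{CCDS}. No result proved
in~\cite{XY} is used.

Several ideas are borrowed. The passage to the limit at contact points is that
of~\cite{BS}; Basti and Camilli~\cite{BC} have recently stressed that it needs
only local comparison with test functions. Absorbing the error of a reflected
branch into its boundary residual appears in~\cite[Proposition~4.2]{CCDS}. The
cancellation behind~\eqref{eq:central} appears in expanded form in~\cite{LST}
and~\cite[Remark~3.2]{XY}. Barriers built from the distance function, and their
use in error estimates, are classical, and~\cite{XY} uses such a barrier for
stability.

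Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:scheme} recalls
the scheme. Section~\ref{sec:properties} proves its properties,
Section~\ref{sec:convergence} proves the two theorems, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setting}

Let $\cO\subset\R^N$ and $\overline\cO_T:=[0,T]\times\overline\cO$. The problem
studied in~\cite{XY} is
\begin{equation}\label{eq:HJB}
\begin{cases}
-\partial_tu+H(t,x,Du,D^2u,u)=0&\text{in }[0,T)\times\cO,\\
L(t,x,Du,u)=0&\text{on }[0,T)\times\partial\cO,\\
u(T,\cdot)=\Psi&\text{on }\overline\cO,
\end{cases}
\end{equation}
with
\begin{align*}
H(t,x,p,Z,v)&=\sup_{a\in A}\bigl\{-\tfrac12\Tr(\sigma\sigma^\top Z)
-\mu\cdot p+rv-f\bigr\},\\
L(t,x,p,v)&=\sup_{b\in B}\bigl\{\gamma_b(x)\cdot p+kv-g\bigr\}.
\end{align*}
The control sets $A$ and $B$ are nonempty compact subsets of Euclidean spaces.
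The coefficients $\sigma\in\R^{N\times N_p}$, $\mu\in\R^N$ and $r,f\in\R$ depend
on $(t,x,a)\in\overline\cO_T\times A$, while $k,g\in\R$ depend on
$(t,x,b)\in[0,T]\times\partial\cO\times B$. The residuals of a smooth function
$\phi$ are
\begin{align*}
\cF^a[\phi]&:=-\partial_t\phi-\tfrac12\Tr(\sigma\sigma^\top D^2\phi)
-\mu\cdot D\phi+r\phi-f,&\cF[\phi]&:=\sup_{a\in A}\cF^a[\phi],\\
\cL^b[\phi]&:=\gamma_b\cdot D\phi+k\phi-g,&\cL[\phi]&:=\sup_{b\in B}\cL^b[\phi].
\end{align*}
We write $C_b^j$ for the functions whose derivatives of total order at most $j$
are bounded and continuous, and $\|\cdot\|_{C^j}$ for the corresponding norm on
the whole space.

\subsection{Basic assumptions}

The hypotheses are those of~\cite{XY}, and they are in force everywhere below.
\begin{enumerate}[label=\arabic*.,ref=\arabic*]
\item\label{ass:1} $\cO$ is a nonempty bounded domain with $C^3$ boundary and
outward unit normal $n$.
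\item\label{ass:2} All of $\sigma,\mu,r,f,k,g,\Psi$ are continuous, and
$\sigma,\mu$ are Lipschitz in $(t,x)$ uniformly in $a$.
\item\label{ass:3} The map $(x,b)\mapsto\gamma_b(x)$ is $C^1$, with
$|\gamma_b|=1$ and $n\cdot\gamma_b>0$ on $\partial\cO\times B$.
\item\label{ass:4} $r\ge0$ and $k\ge0$.
\end{enumerate}
By compactness, $\nu:=\min n\cdot\gamma_b$ is positive, the suprema above are
attained, and $\cF[\phi]$ and $\cL[\phi]$ are continuous.

\subsection{Viscosity solutions and comparison}

The next definition is~\cite[Definition~2.1]{XY}, with test functions
normalized by a constant.

\begin{definition}\label{def:viscosity}
A bounded upper semicontinuous function $v$ on $\overline\cO_T$ is a
\emph{subsolution} if, whenever $\phi\in C^2(\overline\cO_T)$ and $v-\phi$ has a
local maximum equal to zero at $z=(t,x)$, at least one of the following holds:
\[
\cF[\phi](z)\le0;\qquad
x\in\partial\cO\text{ and }\cL[\phi](z)\le0;\qquad
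t=T\text{ and }v(z)\le\Psi(x).
\]
A \emph{supersolution} is bounded and lower semicontinuous, and satisfies one of
the reversed inequalities at local minima equal to zero. A bounded function is
a \emph{viscosity solution} if its upper and lower semicontinuous envelopes are
a subsolution and a supersolution, respectively.
\end{definition}

We use Barles's theorem with time reversed, and only for Bellman Hamiltonians.

\begin{theorem}[{Comparison; \cite[Theorem~II.1]{Barles}}]\label{thm:barles}
Let $\cO$, $H$ and $\Psi$ be as above. Let $L$ be continuous and nondecreasing
in its last argument. Suppose that, for some $\nu>0$ and some moduli of
continuity $m_R$,
\begin{gather*}
L(t,x,p+\lambda n(x),v)\ge L(t,x,p,v)+\nu\lambda\qquad(\lambda\ge0),\\
|L(t,x,p,v)-L(s,y,q,w)|\le
m_R\bigl((1+|p|)|x-y|+|t-s|+|p-q|+|v-w|\bigr),
\end{gather*}
the latter for $|v|,|w|\le R$. If a subsolution $u_1$ and a supersolution $u_2$
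satisfy $u_1(T,\cdot)\le\Psi\le u_2(T,\cdot)$, then $u_1\le u_2$ on
$\overline\cO_T$.
\end{theorem}

Each function $\gamma_b(x)\cdot p+kv-g$ satisfies these hypotheses uniformly in
$b$, because $k\ge0$, $n\cdot\gamma_b\ge\nu$, $\gamma_b$ is Lipschitz, and $k,g$
are uniformly continuous. Hence so does their supremum $L$.

\subsection{Oblique projection near the boundary}

\begin{proposition}[{Oblique projection; \cite[Proposition~7.1]{CCDS}}]
\label{prop:projection}
There are $R_0>0$ and $C^1$ maps $(x,b)\mapsto p^{\gamma_b}(x)\in\partial\cO$
and $(x,b)\mapsto d^{\gamma_b}(x)\in\R$, defined for
$\dist(x,\partial\cO)<R_0$ and $b\in B$, such that
\[
x=p^{\gamma_b}(x)+d^{\gamma_b}(x)\,\gamma_b\bigl(p^{\gamma_b}(x)\bigr).
\]
This is the only such decomposition with $|d^{\gamma_b}(x)|$ small. In
particular, $d^{\gamma_b}=0$ on $\partial\cO$.
\end{proposition}

All other geometric facts come from one function. The signed distance to
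$\partial\cO$ is $C^3$ near $\partial\cO$, with gradient $n$ on
$\partial\cO$~\cite[Lemma~14.16]{GT}. Truncating it smoothly and multiplying by
$2/\nu$, we obtain $\rho\in C_b^3(\R^N)$ with
\[
\rho<0\text{ in }\cO,\qquad \rho>0\text{ outside }\overline\cO,\qquad
\rho=0\text{ and }\gamma_b\cdot D\rho\ge2\text{ on }\partial\cO.
\]
Since $D\rho$ is Lipschitz, there is $s_0>0$ such that
\begin{equation}\label{eq:rho}
\frac{\rho(y+s\gamma_b(y))}{s}\ge1
\qquad(y\in\partial\cO,\ b\in B,\ 0<|s|\le s_0).
\end{equation}

\section{The fully discrete scheme}\label{sec:scheme}

\subsection{Spatial grid and interpolation}

As in~\cite{XY}, we use the fitted simplicial meshes of~\cite[Section~3.1]{CCDS},
with mesh size $h$ and vertices $x_i\in\overline\cO$. Their $\mathbb P_1$
interpolant has the form $I_h[V](x)=\sum_i\omega_i(x)V(x_i)$ for
$x\in\overline\cO$. The weights $\omega_i(x)$ are nonnegative, have sum one, and
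are carried by the vertices of one simplex. By~\cite[Lemma~3.1]{CCDS}, the
interpolation error of each $C^2$ function is $O(h^2)$, uniformly on
$\overline\cO$. For the coordinate functions this reads
$|\sum_i\omega_i(x)x_i-x|\le Ch^2$. Thus $\omega_i(x)=0$ unless
$|x_i-x|\le Ch$, and Taylor's formula at $x$ gives
\begin{equation}\label{eq:interp}
\|I_h[\phi]-\phi\|_{L^\infty(\overline\cO)}\le C\|\phi\|_{C^2}h^2
\qquad(\phi\in C_b^2(\R^N)).
\end{equation}

Let $\dt=T/N_T\le1$ and $t_n=n\dt$. A \emph{node} is a point $(t_n,x_i)$ with
$0\le n\le N_T$. It is an interior node if $x_i\in\cO$ and a boundary node if
$x_i\in\partial\cO$. A \emph{grid function} is a function on the set of nodes.

\subsection{The controlled update}

Fix a grid function $V$, a node $z=(t,x)$ with $t<T$, and controls $(a,b)$.

Suppose first that $x\in\cO$, and evaluate $\sigma,\mu,r,f$ at $(t,x,a)$. List
the $P=2^{N_p}$ elements of $\{-1,1\}^{N_p}$ as $\xi^1,\dots,\xi^P$, and put
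\[
X_p:=x+\dt\,\mu+\sqrt{\dt}\,\sigma\xi^p .
\]
Branch $p$ \emph{exits} if $X_p\notin\overline\cO$. In that case write
$X_p=y_p+d_p\gamma_b(y_p)$ by Proposition~\ref{prop:projection}, and set
\[
\widetilde X_p:=y_p-d_p\gamma_b(y_p),\qquad
k_p:=k(t,y_p,b),\qquad g_p:=g(t,y_p,b).
\]
Otherwise set $\widetilde X_p:=X_p$ and $d_p=k_p=g_p:=0$. The discrete local
time of~\cite{XY} is $2d_p$. Define
\begin{equation}\label{eq:S-int}
\cS^{a,b}[V](z):=\frac1{(1+r\dt)P}\sum_{p=1}^P
\Bigl[e^{-2k_pd_p}I_h[V(t+\dt,\cdot)](\widetilde X_p)
+2d_pe^{-k_pd_p}g_p\Bigr]+\dt\,f.
\end{equation}

If $x\in\partial\cO$, evaluate $k,g$ at $(t,x,b)$ and define
\begin{equation}\label{eq:S-bdry}
\cS^{a,b}[V](z):=
\frac{I_h[V(t,\cdot)](x-\ell_h\gamma_b(x))+\ell_hg}{1+\ell_hk}.
\end{equation}
Here $c_0h\le\ell_h\le c_1h$ for fixed constants $c_0,c_1>0$. The scheme of Xu
and Yue is
\begin{equation}\label{eq:scheme}
U(z)=\inf_{(a,b)\in A\times B}\cS^{a,b}[U](z)\quad(t<T),
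\qquad U(T,x_i)=\Psi(x_i).
\end{equation}

\begin{lemma}[Solvability]\label{lem:solvable}
There is $c_*>0$ such that the following holds for all sufficiently small $\dt$
and $h$. Every exiting branch satisfies
\[
0<d_p\le c_*\sqrt{\dt},\qquad
y_p\in\Gamma(x):=\{y\in\partial\cO:|y-x|\le c_*\sqrt{\dt}\}.
\]
All interpolation points in~\eqref{eq:S-int} and~\eqref{eq:S-bdry} lie in
$\overline\cO$, and~\eqref{eq:scheme} has exactly one solution.
\end{lemma}

\begin{proof}
We have $|X_p-x|\le C\sqrt{\dt}$, so an exterior $X_p$ lies within
$C\sqrt{\dt}$ of $\partial\cO$. For small $\dt$,
Proposition~\ref{prop:projection} therefore applies and gives $|d_p|\le s_0$.
Since $\rho(x)<0<\rho(X_p)$, \eqref{eq:rho} yields
\[
0<d_p\le\rho(X_p)\le\rho(X_p)-\rho(x)\le C\sqrt{\dt},
\qquad\rho(\widetilde X_p)\le-d_p<0.
\]
Also $|y_p-x|\le d_p+|X_p-x|\le C\sqrt{\dt}$.

At a boundary node put $x'=x-\ell_h\gamma_b(x)$. For small $h$,
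\eqref{eq:rho} gives $\rho(x')\le-\ell_h$, so $x'\in\cO$. Following the idea
of~\cite[Lemma~3.1]{XY}, we interpolate $\rho$: by~\eqref{eq:interp},
$I_h[\rho](x')\le-\ell_h/2$ for small $h$. As $\rho$ vanishes on $\partial\cO$,
the interior vertices carry total weight at least $\ell_h/(2\|\rho\|_\infty)$ at
$x'$. On each time level the interior values are explicit, and the boundary
values thus solve a fixed-point equation for a contraction in the maximum norm.
\end{proof}

From now on $\dt$ and $h$ are small enough for this lemma, and $U$ is the
solution of~\eqref{eq:scheme}.

\section{Properties of the fully discrete scheme}\label{sec:properties}

For $j\in\{3,4\}$ we write
\[
\eps_j:=\dt^{\,j/2-1}+\frac{h^2}{\dt}.
\]
The convergence theorem uses only $j=3$.

\subsection{Monotonicity and consistency}

Because $r,k,d_p\ge0$, the map $V\mapsto\cS^{a,b}[V](z)$ is affine with
nonnegative coefficients of sum at most one. It reads one time level, namely
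$t+\dt$ at an interior node and $t$ at a boundary node. Hence, for a constant
$c\ge0$,
\begin{equation}\label{eq:monotone}
V-W\le c\text{ on that level}\quad\Longrightarrow\quad
\cS^{a,b}[V](z)-\cS^{a,b}[W](z)\le c.
\end{equation}

\begin{proposition}[Consistency]\label{prop:consistency}
Let $j\in\{3,4\}$ and $\phi\in C_b^j(\R^{1+N})$ with $\|\phi\|_{C^j}\le R$. Let
$z=(t,x)$ be a node with $t<T$, and let $(a,b)\in A\times B$. If $x\in\cO$, then
\begin{equation}\label{eq:cons-int}
\begin{aligned}
(1+r\dt)\bigl(\phi-\cS^{a,b}[\phi]\bigr)(z)
={}&\dt\bigl(\cF^a[\phi](z)+O(\eps_j)\bigr)\\
&+\frac1P\sum_{p\text{ exits}}2d_pe^{-k_pd_p}
\bigl(\cL^b[\phi](t,y_p)+O(\dt)\bigr).
\end{aligned}
\end{equation}
If $x\in\partial\cO$, then
\begin{equation}\label{eq:cons-bdry}
(1+\ell_hk)\bigl(\phi-\cS^{a,b}[\phi]\bigr)(z)
=\ell_h\bigl(\cL^b[\phi](z)+O(h)\bigr).
\end{equation}
The implied constants depend only on $R$, the data and the mesh constants.
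\end{proposition}

\begin{proof}
By~\eqref{eq:interp}, dropping $I_h$ costs $O(h^2)$, which both formulas allow.
The left side of~\eqref{eq:cons-bdry} then becomes
$\phi(z)-\phi(t,x-\ell_h\gamma_b(x))+\ell_h(k\phi(z)-g)$, and Taylor's formula
proves~\eqref{eq:cons-bdry}. Now let $x\in\cO$ and $t'=t+\dt$.

\medskip\noindent\textbf{Step 1: Undoing the reflection.}
For an exiting branch put $G(s):=e^{k_ps}\phi(t',y_p+s\gamma_b(y_p))$. The $p$th
summand of~\eqref{eq:S-int} is exactly
\begin{equation}\label{eq:central}
\begin{aligned}
&e^{-2k_pd_p}\phi(t',\widetilde X_p)+2d_pe^{-k_pd_p}g_p\\
&\qquad=\phi(t',X_p)-2d_pe^{-k_pd_p}
\left(\frac{G(d_p)-G(-d_p)}{2d_p}-g_p\right).
\end{aligned}
\end{equation}
The central difference equals $G'(0)+O(d_p^2)$, where $d_p^2=O(\dt)$ and
$G'(0)=(\gamma_b\cdot D\phi+k_p\phi)(t',y_p)$. So the last bracket is
$\cL^b[\phi](t,y_p)+O(\dt)$.

\medskip\noindent\textbf{Step 2: The unreflected average.}
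The function $w(s):=P^{-1}\sum_p\phi(t+s^2,x+s^2\mu+s\sigma\xi^p)$ is even and
of class $C^j$. Since $P^{-1}\sum_p\xi^p(\xi^p)^\top$ is the identity, Taylor's
formula for $w$ at $0$ gives
\[
\frac1P\sum_{p=1}^P\phi(t',X_p)=w(\sqrt{\dt})
=\phi(z)+\dt\bigl(\partial_t\phi+\mu\cdot D\phi
+\tfrac12\Tr(\sigma\sigma^\top D^2\phi)\bigr)(z)+O(\dt^{\,j/2}).
\]
Insert both steps into~\eqref{eq:S-int} and multiply by $1+r\dt$. As
$(1+r\dt)\dt f=\dt f+O(\dt^2)$, we obtain~\eqref{eq:cons-int}.
\end{proof}

\subsection{The contact lemma}

\begin{lemma}[Contact lemma]\label{lem:contact}
For every $R>0$ there is $C_R>0$, independent of $\dt$ and $h$, with the
following property. Let $j\in\{3,4\}$, $\phi\in C_b^j(\R^{1+N})$,
$\|\phi\|_{C^j}\le R$ and $M\ge0$. Let $z=(t,x)$ be a node with $t<T$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If the grid function $U-\phi-M(T-t)$ has a nonnegative global maximum at
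$z$, then for every $(a,b)\in A\times B$,
\[
\cF^a[\phi](z)+M\le C_R\eps_j\quad\text{or}\quad
\cL^b[\phi](t,y)\le C_R(\dt+h)\ \text{ for some }y\in\Gamma(x).
\]
\item If the grid function $U-\phi+M(T-t)$ has a nonpositive global minimum at
$z$, then
\[
\cF[\phi](z)-M\ge-C_R\eps_j\quad\text{or}\quad
\cL[\phi](t,y)\ge-C_R(\dt+h)\ \text{ for some }y\in\Gamma(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau=\dt$ at an interior node and $\tau=0$ at a boundary node, so that the
update at $z$ reads the level $t+\tau$.

(i) On that level $U-\phi\le(U-\phi)(z)-M\tau$, and this bound is nonnegative
because $\tau\le T-t$. By~\eqref{eq:scheme} and~\eqref{eq:monotone},
\[
U(z)\le\cS^{a,b}[U](z)\le\cS^{a,b}[\phi](z)+(U-\phi)(z)-M\tau,
\]
that is, $(\phi-\cS^{a,b}[\phi])(z)\le-M\tau$. At a boundary node,
\eqref{eq:cons-bdry} gives the second alternative with $y=x$. At an interior
node, \eqref{eq:cons-int} and $1+r\dt\ge1$ give
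\[
\dt\bigl(\cF^a[\phi](z)+M+O(\eps_j)\bigr)
+\frac1P\sum_{p\text{ exits}}2d_pe^{-k_pd_p}
\bigl(\cL^b[\phi](t,y_p)+O(\dt)\bigr)\le0.
\]
The coefficients are positive, so one of the brackets is nonpositive.

(ii) Choose $(a,b)$ with $\cS^{a,b}[U](z)\le U(z)+h^2$. Applying
\eqref{eq:monotone} to $\phi-U$ in the same way gives
$(\phi-\cS^{a,b}[\phi])(z)+h^2\ge M\tau$. The term $h^2$ is absorbed by
$\dt\,O(\eps_j)$ in~\eqref{eq:cons-int} and by $\ell_hO(h)$
in~\eqref{eq:cons-bdry}. So one of the brackets, now with $-M$ in place of $M$,
is nonnegative. Finally, $\cF\ge\cF^a$ and $\cL\ge\cL^b$.
\end{proof}

\subsection{Stability and the terminal condition}

\begin{proposition}[Stability]\label{prop:stability}
For every $\delta>0$ there is $M_\delta$ such that
\begin{equation}\label{eq:stability}
|U(t,x)-\Psi(x)|\le3\delta+M_\delta(T-t)
\end{equation}
at all nodes, provided that $h^2\le\dt$ and that $\dt$ is small enough in terms
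of $\delta$. Moreover, every subsolution is at most $\Psi$ at $t=T$, and every
supersolution is at least $\Psi$ there.
\end{proposition}

\begin{proof}
Take $\Psi_\delta\in C_b^3(\R^N)$ with $|\Psi_\delta-\Psi|\le\delta$ on
$\overline\cO$, and for $K>0$ set
\[
\phi_\pm(t,x):=\Psi_\delta(x)\pm\delta\bigl(1+e^{K\rho(x)}\bigr).
\]
Then $0\le\pm(\phi_\pm-\Psi)\le3\delta$ on $\overline\cO$. On $\partial\cO$ the
values of $\phi_\pm$ do not depend on $K$, whereas
$\pm\gamma_b\cdot D\phi_\pm\ge2\delta K-\|D\Psi_\delta\|_\infty$. We may
therefore fix $K$, then $R\ge\|\phi_\pm\|_{C^3}$, and then $M=M_\delta$, so that
\begin{equation}\label{eq:barrier}
\pm\cL^b[\phi_\pm]\ge1,\qquad |\cF^a[\phi_\pm]|+2C_R<M
\end{equation}
for all points and controls. Put $\Phi_\pm:=\phi_\pm\pm M(T-t)$.

Our conditions on the grid give $\eps_3\le2$ and $C_R(\dt+h)<1$. A positive
maximum of $U-\Phi_+$ cannot occur at $t=T$, where $U=\Psi$. It cannot occur at
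$t<T$ either, since~\eqref{eq:barrier} excludes both alternatives of
Lemma~\ref{lem:contact}(i) for $\phi_+$. Hence $U\le\Phi_+$. Part~(ii) gives
$U\ge\Phi_-$ in the same way, which proves~\eqref{eq:stability}.

Let $v$ be a subsolution, and suppose that $c:=\max(v-\Phi_+)>0$.
By~\eqref{eq:barrier} and $r,k\ge0$, the test function $\Phi_++c$ has positive
residuals $\cF$ and $\cL$, and it exceeds $\Psi$. This contradicts
Definition~\ref{def:viscosity}. Thus $v(T,\cdot)\le\Psi+3\delta$ for every
$\delta>0$. For supersolutions use $\Phi_-$.
\end{proof}

\section{Convergence to the viscosity solution}\label{sec:convergence}

Extend $U$ to $\overline\cO_T$ by $u^{h,\dt}(t,x):=I_h[U(t_n,\cdot)](x)$, where
$n=\lfloor t/\dt\rfloor$. The following is~\cite[Theorem~5.1]{XY}.

\begin{theorem}[Uniform convergence]\label{thm:convergence}
Under Assumptions~\ref{ass:1}--\ref{ass:4}, problem~\eqref{eq:HJB} has a unique
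viscosity solution $u$. It is continuous, and $u^{h,\dt}\to u$ uniformly on
$\overline\cO_T$ as $\dt\to0$, $h\to0$ and $h^2/\dt\to0$.
\end{theorem}

\begin{proof}
Let $U_m$ be the numerical solutions along any such sequence of grids. With
$z'$ ranging over the nodes of the $m$th grid, set
\[
\overline u(z):=\limsup_{m\to\infty,\ z'\to z}U_m(z'),\qquad
\underline u(z):=\liminf_{m\to\infty,\ z'\to z}U_m(z').
\]
These functions are upper and lower semicontinuous, respectively.
By~\eqref{eq:stability} they are bounded, and both equal $\Psi$ at $t=T$. So
Definition~\ref{def:viscosity} has to be checked only for $t<T$.

\medskip\noindent\textbf{Step 1: Contact nodes.}
Let $\overline u-\phi$ have a local maximum equal to zero at $z_0=(t_0,x_0)$,
with $t_0<T$. As usual, we may assume that $\phi\in C_b^3(\R^{1+N})$ and that
the maximum is strict and global. Indeed, replace $\phi$ by its second-order
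Taylor polynomial at $z_0$ plus $\eta|z-z_0|^2+K_\eta|z-z_0|^4$ with $K_\eta$
large, cut off away from $\overline\cO_T$, and let $\eta\downarrow0$ at the end.

Let $c_m$ be the maximum of $U_m-\phi$, attained at a node $z_m$. Along a
subsequence that realizes $\overline u(z_0)$ we have $\liminf c_m\ge0$. Each
cluster point $(z,c)$ of $(z_m,c_m)$ then satisfies
$0\le c\le(\overline u-\phi)(z)$. Hence $z_m\to z_0$ and $c_m\to0$ along this
subsequence.

\medskip\noindent\textbf{Step 2: The viscosity inequalities.}
Choose $a$ with $\cF^a[\phi](z_0)=\cF[\phi](z_0)$. If $x_0\in\partial\cO$,
choose $b$ with $\cL^b[\phi](z_0)=\cL[\phi](z_0)$; otherwise take any $b$. Apply
Lemma~\ref{lem:contact}(i) to $\phi+c_m$ at $z_m$, with $j=3$ and $M=0$. One of
its alternatives holds for infinitely many $m$. If it is the first, then
$\cF[\phi](z_0)\le0$ in the limit. If it is the second, then the boundary points
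it provides tend to $x_0$, so $x_0\in\partial\cO$ and $\cL[\phi](z_0)\le0$. Thus
$\overline u$ is a subsolution.

If $\underline u-\phi$ has a local minimum equal to zero at $z_0$, Step~1 with
the signs reversed gives minima $c_m\to0$ at nodes $z_m\to z_0$. Apply
Lemma~\ref{lem:contact}(ii) to $\phi+c_m$. In the limit, either
$\cF[\phi](z_0)\ge0$, or $x_0\in\partial\cO$ and $\cL[\phi](z_0)\ge0$. Thus
$\underline u$ is a supersolution.

\medskip\noindent\textbf{Step 3: Comparison.}
By the last assertion of Proposition~\ref{prop:stability},
Theorem~\ref{thm:barles} applies to every subsolution and supersolution. This
gives uniqueness, and also $\overline u\le\underline u$. Hence
$u:=\overline u=\underline u$ is a continuous viscosity solution. By
compactness of $\overline\cO_T$, equality of the two limits implies that
$\max|U_m-u|\to0$ over the nodes. Finally, $u^{h,\dt}(z)$ is a convex
combination of values of $U$ at nodes within $O(\dt+h)$ of $z$, and $u$ is
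uniformly continuous.
\end{proof}

The case $j=3$ of the next theorem contains~\cite[Theorem~5.2]{XY}, where the
residuals $q_b$ are assumed to be uniformly $C^{1,1}$.

\begin{theorem}[Error bounds for smooth solutions]\label{thm:rate}
Let Assumptions~\ref{ass:1}--\ref{ass:4} hold and let $j\in\{3,4\}$. Suppose
that $u$ is of class $C_b^j$ on a neighbourhood of $\overline\cO_T$ and
satisfies~\eqref{eq:HJB} pointwise. Put $q_b:=\cL^b[u]$, and suppose that
\[
\sup_{t\in[0,T],\,b\in B}\|q_b(t,\cdot)\|_{C^{j-3,1}(\partial\cO)}<\infty.
\]
Then there is $C$ such that, for all sufficiently small $\dt$ and $h$, with no
relation between them,
\[
\max_{n,i}|U(t_n,x_i)-u(t_n,x_i)|\le
C\Bigl(\dt^{\,j/2-1}+\frac{h^2}{\dt}\Bigr).
\]
\end{theorem}

\begin{proof}
After a cutoff, $u\in C_b^j(\R^{1+N})$.

\medskip\noindent\textbf{Step 1: Choice of controls.}
At a node $z=(t,x)$ with $t<T$, choose $a$ with $\cF^a[u](z)=0$. If $\Gamma(x)$
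is empty, take any $b$. Otherwise pick $y_0\in\Gamma(x)$ and $b$ with
$q_b(t,y_0)=0$. As $q_b(t,\cdot)\le0$, the point $y_0$ maximizes $q_b(t,\cdot)$,
and for $j=4$ the tangential gradient vanishes there. For both values of $j$ it
follows that
\begin{equation}\label{eq:q}
q_b(t,y)\ge-C|y-y_0|^{j-2}\ge-K_1\dt^{\,j/2-1}\qquad(y\in\Gamma(x)),
\end{equation}
with $K_1$ independent of the node and the grid.

\medskip\noindent\textbf{Step 2: Barriers.}
Mollifying $\rho+\|\rho\|_\infty$ gives $\chi\in C_b^4(\R^N)$ with $\chi\ge0$
and with $\gamma_b\cdot D\chi\ge1$ on $\partial\cO$ for all $b$. Put
\[
R:=\|u\|_{C^j}+\|\chi\|_{C^j},\qquad
\eta:=K_1\dt^{\,j/2-1}+2C_R(\dt+h),\qquad\phi_\pm:=u\pm\eta\chi.
\]
For small $\dt$ and $h$ we have $\eta\le1$, so $\|\phi_\pm\|_{C^j}\le R$. For
all controls,
\[
|\cF^a[\phi_\pm]-\cF^a[u]|\le K_2\eta,\qquad
\pm(\cL^b[\phi_\pm]-q_b)\ge\eta,
\]
where $K_2$ depends only on $\chi$ and the data. Set $M:=K_2\eta+2C_R\eps_j$. At
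every node with $t<T$, for the controls of Step~1 and all $y\in\Gamma(x)$, we
obtain from~\eqref{eq:HJB} and~\eqref{eq:q} that
\begin{align*}
\cF^a[\phi_+](z)+M&\ge2C_R\eps_j,&\cL^b[\phi_+](t,y)&\ge2C_R(\dt+h),\\
\cF[\phi_-](z)-M&\le-2C_R\eps_j,&\cL[\phi_-](t,y)&\le-2C_R(\dt+h).
\end{align*}
These inequalities exclude the alternatives of Lemma~\ref{lem:contact}(i) for
$\phi_+$ and those of~(ii) for $\phi_-$. Since $\phi_-\le U\le\phi_+$ at $t=T$,
we conclude that $|U-u|\le\eta\chi+M(T-t)$ at all nodes. Both $\eta$ and $M$ are
$O(\eps_j)$, because $2h\le\dt+h^2/\dt\le\eps_j$.
\end{proof}

\begin{remark}
If $B$ has one element, then $q_b\equiv0$, so every $C^4$ solution is
approximated to order $O(h)$ when $\dt\asymp h$. This agrees with the final
orders $0.955$--$0.985$ reported for that time step in Experiments~1 and~2
of~\cite{XY}, although those computations also discretize $A$.
Theorem~\ref{thm:rate} does not explain the higher orders observed there for
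$\dt\asymp h^{4/3}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The analysis of the scheme of Xu and Yue rests on two facts. Each fixed-control
update has nonnegative weights of sum at most one, and its truncation error is
a positive combination of perturbed residuals. Together they give the contact
lemma. Applied to a barrier near $\Psi$, to a viscosity test function, and to a
perturbed classical solution, the lemma yields stability, the viscosity
inequalities, and the error bounds, respectively. Uniform convergence under
Assumptions~\ref{ass:1}--\ref{ass:4} and $\dt,h,h^2/\dt\to0$ then follows from
Barles's comparison theorem. Rates for nonsmooth solutions and domains with
corners are not treated here.

\end{document}
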